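# ON THE LIMIT $p\to0$ OF A NONLINEAR TIKHONOV FUNCTIONAL WITH AN $\ell_p$-SPARSITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\ell_p$-penalty with small $p$ is a common substitute for the number of nonzero coefficients. We ask what the global minimizers do as $p\to0$ when the forward operator is nonlinear. For continuous semialgebraic operators on closed subsets of $\mathbb R^n$, the transformed Tikhonov functional of Ramlau and Zarzer is shown to $\Gamma$-converge to a tropical functional built from finitely many polyhedral cones. For small $p$, every global minimizer has exactly the support of a minimizer of this limit. Along subsequences, the minimizers become optimal for the $\ell_0$-functional or diverge exponentially in $1/p$. For polynomial equations of degree at most $d$ whose sparsest solutions have $s$ nonzero entries, the $\ell_p$-minimizing solutions are guaranteed to be sparsest for small $p$ if and only if $(d-1)(s-1)\le1$. For continuous polynomial operators of degree $d\ge2$ on $\ell_2$ with an $s$-sparse solution, $s\ge 2$, global Tikhonov minimizers have at most $1+\lfloor(d-1)^{d-1}(s/d)^d\rfloor$ nonzero entries once $\delta^2/\alpha$ and $p\log(e+1/\alpha)$ are small, and this number is attained. We also characterize the monotone separable approximations of the $\ell_0$-penalty whose optimal values have the correct limit for all closed semialgebraic problems.

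**Key words.** sparsity, nonlinear inverse problem, regularization, $\Gamma$-convergence, logarithmic limit set

**AMS subject classifications.** 65J20, 47J06, 49J45, 90C26, 14P10

## 1. Introduction.

Suppose that a sparse solution of the operator equation
$$\mathcal F(u)=y,\qquad \mathcal F:D(\mathcal F)\subseteq\ell_2\to\ell_2, \tag{1.1}$$
is sought from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. A standard approach is to minimize
$$J_{\alpha,p}(u)=\|\mathcal F(u)-y^\delta\|^2+\alpha\|u\|_p^p,\qquad \alpha>0,\quad 0<p\le1, \tag{1.2}$$
over $D(\mathcal F)$. Regularization results for $p<1$ are due to Grasmair [9] and Zarzer [20]. Ramlau and Zarzer [16] minimize (1.2) by substituting $u_k=\operatorname{sgn}(x_k)|x_k|^{q/p}$, which turns the penalty into $\|x\|_q^q$. One of their motivations is a nonlinear problem from chemical kinetics [12] in which an $\ell_1$-penalty does not give a sufficiently sparse result. In their experiments, smaller values of $p$ produce fewer nonzero coefficients, although some of the identified chemical parameters come out large.

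After the substitution, the penalty no longer depends on $p$. This suggests the question studied here: *what is the limit of the transformed functional as $p\to0$?* Since $\|u\|_p^p$ tends to the number $\|u\|_0$ of nonzero entries, one expects the $\ell_0$-problem in disguise.

Many results support this expectation. For small $p$, the $\ell_p$-minimizers are sparsest points on bounded polyhedra [8], on affine spaces [15], on finite unions of polytopes [19], on solution sets of linear complementarity problems [5], and under an $\ell_1$-constraint on a linear residual [18]. Nakhleh and Nowak [14] prove a corresponding statement for path norms of shallow ReLU networks. These results rest on concavity and polyhedral structure, which leave finitely many candidates for a minimizer. Capped approximations of the $\ell_0$-penalty are studied in [13]. To our knowledge, the limit has not been identified for general polynomial operators with unbounded solution sets.

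We show that the expectation is wrong in general and determine what replaces it. An entry of size $e^{w/p}$ costs $e^w$, and a nonlinear operator may allow one very large entry to be traded against many very small ones. For closed semialgebraic problems in $\mathbb R^n$, the possible exponent vectors $w$ form finitely many polyhedral cones, and the limit problem minimizes $\sum_ke^{w_k}$ over them. This problem determines the exact supports of the global minimizers for small $p$ (Theorem 4.1).

Three further results measure the effect. Theorem 4.5 lists the degrees and sparsity levels for which $\ell_p$-minimization with small $p$ always finds a sparsest solution of a polynomial system. Theorem 5.2 gives the optimal, dimension-free bound for the support of Tikhonov minimizers under polynomial growth of $\mathcal F$, for small $p$ and small noise. Theorem 6.1 characterizes the monotone separable penalties whose optimal values converge to the $\ell_0$-value. All results concern global minimizers, and we make no claim about computing them.

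Several ideas are borrowed. Logarithmic limit sets, now usually called tropical varieties, go back to Bergman [2]; see also [17]. Their polyhedral structure for real semialgebraic sets was proved by Alessandrini [1]. Proposition 3.1 is a quantitative version that also tracks the value of the data term. Reading off the cones from a resolution of singularities is known as geometric tropicalization [10]. Lower bounds for nonzero entries of minimizers are a classical tool [6]. The rescaling of factors in our examples is familiar from product parametrizations [11], and diverging coefficients are known from low-rank tensor approximation [7].

Section 2 introduces the transformed functional and the sets that appear in its limit. Section 3 collects properties of semialgebraic data terms, and Section 4 identifies the limit. Section 5 treats operators on $\ell_2$, Section 6 treats other penalties, and Section 7 contains examples from spike reconstruction and reaction kinetics.

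The subscript $k$ denotes components, the superscript $l$ denotes members of a sequence of vectors, and $\|\cdot\|=\|\cdot\|_2$. The sign of a vector is taken componentwise. If $u\in\mathbb R^n$ has support $S$, we write $\operatorname{Log}u=\{\log|u_k|\}_{k\in S}\in\mathbb R^S$.

## 2. The transformed functional and its limit sets.

We work in $\mathbb R^n$ unless stated otherwise.

DEFINITION 2.1. *For $0<p\le1$, let $\mathcal N_p(x)=\{\operatorname{sgn}(x_k)|x_k|^{2/p}\}_k$.*

This is the operator $\mathcal N_{p,2}$ of [16, 20]. It is a homeomorphism with $\|\mathcal N_p(x)\|_p^p=\|x\|^2$. Other values of $q$ differ from $q=2$ by a change of variables independent of $p$, so nothing is lost by this choice.

Recall that a set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is.

DEFINITION 2.2. *A data term $f:\mathbb R^n\to[0,\infty]$ is admissible if its epigraph is nonempty, closed, and semialgebraic. For such $f$ and $\alpha>0$, we set*
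$$J_{\alpha,p}=f+\alpha\|\cdot\|_p^p,\qquad J_{\alpha,0}=f+\alpha\|\cdot\|_0,\qquad \tilde J_{\alpha,p}=f\circ\mathcal N_p+\alpha\|\cdot\|^2 .$$

The definition covers the following two problems.

PROBLEM 2.3. *Minimize (1.2), where $\mathcal F:D(\mathcal F)\to\mathbb R^m$ is continuous and semialgebraic on a nonempty closed set $D(\mathcal F)\subseteq\mathbb R^n$. Here $f=\infty$ outside $D(\mathcal F)$.*

PROBLEM 2.4. *Minimize $\|u\|_p^p$ over a nonempty closed semialgebraic set $V$, for instance the solution set of (1.1). Here $\alpha=1$, $f=0$ on $V$, and $f=\infty$ elsewhere.*

For $p>0$, minimizers exist by lower semicontinuity and coercivity. Moreover, $u$ minimizes $J_{\alpha,p}$ exactly if $\mathcal N_p^{-1}(u)$ minimizes $\tilde J_{\alpha,p}$. Pointwise convergence gives
$$\limsup_{p\to0}\,\min J_{\alpha,p}\le\inf J_{\alpha,0}. \tag{2.1}$$

DEFINITION 2.5. *Let $\sigma\in\{-1,0,1\}^n$ have support $S$, and let $C\subseteq\mathbb R^S$ be a rational cone, that is, a convex cone generated by finitely many integer vectors. The cell $T(\sigma,C)$ is the closure in $\mathbb R^n$ of*
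$$T^\circ(\sigma,C)=\{x:\ \operatorname{sgn}x=\sigma,\ \operatorname{Log}x\in C\}.$$

Cells need not be convex, but the norm behaves on them as it does on convex sets.

LEMMA 2.6. *A cell $T$ has a unique element $\bar x$ of minimal norm, and*
$$\|x-\bar x\|^2\le\|x\|^2-\|\bar x\|^2\qquad\text{for all }x\in T. \tag{2.2}$$
*If $\bar x\notin\{-1,0,1\}^n$, then $\bar x$ has an entry of modulus greater than one and a nonzero entry of modulus less than one, and $\|\bar x\|^2<\|\bar x\|_0$.*

*Proof.* Since $C$ is a convex cone, $T^\circ$ is invariant under the maps
$$(x,x')\mapsto\{\sigma_k\sqrt{x_kx_k'}\}_k,\qquad x\mapsto\{\sigma_k|x_k|^\lambda\}_k\quad(\lambda>0).$$
By continuity, so is $T$. Let $\bar x$ be an element of minimal norm. The first map gives $\langle x,\bar x\rangle\ge\|\bar x\|^2$ for $x\in T$. This is (2.2), and it implies uniqueness.

The second map shows that $h(\lambda)=\sum_{\bar x_k\ne0}|\bar x_k|^{2\lambda}$ satisfies $h'(1)=0$, that is, $\sum_{\bar x_k\neq0}\bar x_k^2\log|\bar x_k|=0$. If these logarithms do not all vanish, they take both signs. In that case $h$ is strictly convex on $\mathbb R$, and hence $h(1)<h(0)$. □

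## 3. Properties of admissible data terms.

We use three classical results.

- **(F1)** Every compact semialgebraic set is the image of a compact real analytic manifold under a real analytic map [3, Theorem 0.1].
- **(F2)** Let $h$ be real analytic on a compact real analytic manifold $M$ and not identically zero on any component. Then there is an analytic map $\pi$ from a compact real analytic manifold onto $M$ such that, in suitable local coordinates centered at any given point, $h\circ\pi$ is a monomial times a nowhere vanishing analytic function [3, Corollary 4.9].
- **(F3)** Let $g,h$ be continuous semialgebraic functions on a closed semialgebraic set $E$, with $g=0$ wherever $h=0$. Then $|g(z)|^\nu\le\Lambda(1+\|z\|)^\mu|h(z)|$ on $E$ for some $\Lambda,\mu,\nu\ge1$ [4, Proposition 2.6.2 and Theorem 2.6.6].

The first two yield a finite description of $f$ on the logarithmic scale.

PROPOSITION 3.1. *Let $f$ be admissible. There are finitely many triples $(\sigma^j,C_j,c_j)$, consisting of a sign vector, a rational cone, and a number $c_j\in[0,\infty)$, with the following property. For every $B>0$ there are $\Lambda,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$:*

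(a) *If $f(u)\le B$, then there are $j$ and $w\in C_j$ with $c_j\le f(u)+\Lambda\varepsilon$ and*
$$\operatorname{sgn}u=\sigma^j,\qquad\|\operatorname{Log}u-w\|_\infty\le\Lambda\log(1/\varepsilon). \tag{3.1}$$

(b) *For every $j$ and $w\in C_j$, there is a vector $u$ satisfying (3.1) and $f(u)\le c_j+\Lambda\varepsilon$.*

*Proof.* We treat each sign vector $\sigma$ separately. For $\sigma=0$, we take the triple $(0,\{0\},f(0))$ if $f(0)$ is finite, and none otherwise. Let $\sigma\neq0$ have support $S$. Put $\rho(t)=t/(1+t)$, $\rho(\infty)=1$, and
$$X=\big\{(\{\rho(|u_k|)\}_{k\in S},\gamma):\ \operatorname{sgn}u=\sigma,\ \rho(f(u))\le\gamma\le1\big\}.$$
This set is semialgebraic and relatively closed in $(0,1)^S\times[0,1]$. Thus it consists of those points $(\xi,\gamma)$ of its compact closure $\overline X$ at which $P=\prod_k\xi_k(1-\xi_k)$ does not vanish.

By (F1), $\overline X=\phi(M)$ with $M$ compact and $\phi$ analytic. We discard the components of $M$ on which $P\circ\phi\equiv0$. The remaining image is compact and contains $X$, so it is still $\overline X$. By (F2), we may assume that $P\circ\phi$ is locally a monomial times a unit. The ring of analytic germs is factorial, so the same holds for each of the factors $\xi_k\circ\phi$ and $1-\xi_k\circ\phi$.

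Cover $M$ by finitely many such coordinate cubes, split them along the coordinate hyperplanes, and rescale and reflect the coordinates. We obtain finitely many Lipschitz maps
$$[0,1]^m\ni t\mapsto(\xi(t),\gamma(t))\in\overline X,$$
called charts, whose images cover $\overline X$. They map $(0,1]^m$ into $X$, and the union of these smaller images is dense in $X$. For $t\in(0,1]^m$, let $u(t)$ be the vector with sign $\sigma$ and $|u_k(t)|=\xi_k(t)/(1-\xi_k(t))$ for $k\in S$. In each chart there are $a_1,\dots,a_m\in\mathbb Z^S$ such that
$$\operatorname{Log}u(t)=\sum_{i=1}^m(\log t_i)\,a_i+O(1),\qquad\rho(f(u(t)))\le\gamma(t), \tag{3.2}$$
uniformly on $(0,1]^m$.

For every chart and every $I\subseteq\{1,\dots,m\}$, let $C_I$ be the cone generated by the vectors $-a_i$, $i\in I$, with $C_\emptyset=\{0\}$. Let $\gamma_I$ be the minimum of $\gamma$ on the closed face $\{t\in[0,1]^m:t_i=0\text{ for }i\in I\}$. We retain the triple $(\sigma,C_I,\rho^{-1}(\gamma_I))$ whenever $\gamma_I<1$. Note that $\rho^{-1}$ is increasing and locally Lipschitz on $[0,1)$.

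To prove (a), use density to choose a chart and $t\in(0,1]^m$ with
$$\|\operatorname{Log}u(t)-\operatorname{Log}u\|_\infty\le1,\qquad\gamma(t)\le\rho(f(u))+\varepsilon .$$
Let $I=\{i:t_i\le\varepsilon\}$ and $w=\sum_{i\in I}(\log t_i)a_i\in C_I$. Then (3.1) follows from (3.2). Since $\gamma$ is Lipschitz, $\gamma_I\le\rho(f(u))+O(\varepsilon)\le\rho(B+1)$ for small $\varepsilon$. Hence the triple was retained, and $\rho^{-1}(\gamma_I)\le f(u)+O(\varepsilon)$.

To prove (b), write $w=-\sum_{i\in I}r_ia_i$ with $r_i\ge0$, and let $t^*$ be a point of the face with $\gamma(t^*)=\gamma_I$. Put $t_i=\varepsilon e^{-r_i}$ for $i\in I$ and $t_i=\max\{t_i^*,\varepsilon\}$ otherwise. Then $\|t-t^*\|_\infty\le\varepsilon$, so $\gamma(t)\le\gamma_I+O(\varepsilon)$. By (3.2), the vector $u(t)$ has the required properties. □

Next we show that entries which are small enough can be removed.

LEMMA 3.2. *Let $f$ be admissible. There are $\Lambda,\mu,\nu\ge1$ with the following property. If $f(u)<\infty$, $\emptyset\ne K\subseteq\{1,\dots,n\}$, and*
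$$\tau:=\Big(\Lambda\,(1+\|u\|_\infty+f(u))^\mu\max_{k\in K}|u_k|\Big)^{1/\nu}<1,$$
*then some vector $u'$ vanishing on $K$ satisfies $\|u'-u\|_\infty\le\tau$ and $f(u')\le f(u)+\tau$.*

*Proof.* Let $E$ be the epigraph of $f$, and let $E_K$ be the zero set of $h(u,c)=\max_{k\in K}|u_k|$ in $E$. Apply (F3) to $h$ and $g=\min\{1,\operatorname{dist}(\cdot,E_K)\}$, where $g\equiv1$ if $E_K$ is empty. Since $g\le1$, the exponent $\nu$ may be increased, so the constants can be chosen independently of $K$. We obtain $g(u,f(u))\le\tau<1$. A nearest point $(u',c')\in E_K$ gives the assertion. □

The next lemma includes an optional $\ell_1$-term, which is needed in Section 6.

LEMMA 3.3. *Let $f$ be admissible, $\alpha>0$, $\beta\in\{0,1\}$, and $p_l\to0$. Let $u^l$ minimize $J_{\alpha,p_l}+\alpha\beta p_l\|\cdot\|_1$. Let $K\neq\emptyset$ be such that $u^l_k\ne0$ for $k\notin K$, and set*
$$h_l=\max_{k\in K}|u_k^l|,\qquad\Theta_l=\max\Big\{2,\ \|u^l\|_\infty,\ \max_{k\notin K}|u_k^l|^{-1}\Big\}.$$
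*If $h_l\Theta_l^N\to0$ for every $N\in\mathbb N$, then $h_l=0$ for all large $l$.*

*Proof.* We omit the index $l$. Comparison with a fixed vector shows that $f(u)$ is bounded. Put $\theta=1/(2\nu)$. For large $l$, the hypothesis gives $\tau\le h^\theta<1$ in Lemma 3.2. Let $u'$ be the vector obtained there.

For $k\notin K$, concavity shows that replacing $u_k$ by $u'_k$ increases $|u_k|^p+\beta p|u_k|$ by at most $(p|u_k|^{p-1}+p)\tau\le2\Theta\tau$. On $K$, the penalty decreases by at least $h^p$. Minimality of $u$ therefore yields
$$\alpha h^p\le(1+2\alpha n\Theta)\,h^\theta .$$
If $h>0$ and $p\le\theta/2$, it follows that $\alpha\le(1+2\alpha n\Theta)h^{\theta/2}$. The right-hand side tends to zero, so $h>0$ occurs only finitely often. □

## 4. The limit $p\to0$.

Fix triples as in Proposition 3.1. Let $T_j=T(\sigma^j,C_j)$, and let $\bar x^j$ be the element of minimal norm in $T_j$. These objects depend on $f$ only. We define the *tropical functional*
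$$J_\alpha^{\rm trop}(x)=\min\{c_j:x\in T_j\}+\alpha\|x\|^2,$$
where $\min\emptyset=\infty$. Its minimal value is
$$J_\alpha^*=\min_j\big(c_j+\alpha\|\bar x^j\|^2\big),$$
and its minimizers are the finitely many points $\bar x^j$ whose index attains this minimum.

THEOREM 4.1. *Let $f$ be admissible and $\alpha>0$. Then $\tilde J_{\alpha,p}$ $\Gamma$-converges to $J^{\rm trop}_\alpha$ as $p\to0$. Moreover, there are $\Lambda,p_0>0$ such that the following statements hold for $0<p\le p_0$.*

(i) $|\min J_{\alpha,p}-J_\alpha^*|\le\Lambda\,p\log(1/p)$.

(ii) *For every global minimizer $u$ of $J_{\alpha,p}$, there is a minimizer $\bar x$ of $J^{\rm trop}_\alpha$ with*
$$\operatorname{sgn}u=\operatorname{sgn}\bar x,\qquad\|\mathcal N_p^{-1}(u)-\bar x\|^2\le\Lambda\,p\log(1/p).$$

*Proof.* Put $\omega=p\log(1/p)$ and apply Proposition 3.1 with $\varepsilon=p$. If $u=\mathcal N_p(x)$, then $\operatorname{Log}x=\frac p2\operatorname{Log}u$. Since each $C_j$ is a cone, parts (a) and (b) take the following form, uniformly for $x$ and $x'$ in bounded sets.

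(a′) If $f(\mathcal N_p(x))\le B$, there are $j$ and $x'\in T_j$ with $\|x-x'\|=O(\omega)$ and $c_j\le f(\mathcal N_p(x))+O(p)$.

(b′) If $x'\in T_j$, there is an $x$ with $\|x-x'\|=O(\omega)$ and $f(\mathcal N_p(x))\le c_j+O(p)$.

For (b′), one first replaces $x'$ by a point of $T_j^\circ$ at distance at most $\omega$.

Let $p_l\to0$ and $x^l\to x$. If $\liminf\tilde J_{\alpha,p_l}(x^l)$ is finite, pass to a subsequence that realizes it and for which the index $j$ in (a′) is constant. Since $T_j$ is closed, $x\in T_j$. Hence the lower limit is at least $c_j+\alpha\|x\|^2\ge J^{\rm trop}_\alpha(x)$. Recovery sequences are provided by (b′). This proves the $\Gamma$-convergence.

By (b′), $\min J_{\alpha,p}\le J^*_\alpha+O(\omega)$. In particular, $f(u)$ and $\|x\|$ are uniformly bounded for minimizers $u=\mathcal N_p(x)$. Applying (a′) to such an $x$, we find
$$J_\alpha^*\le c_j+\alpha\|\bar x^j\|^2\le c_j+\alpha\|x'\|^2\le\min J_{\alpha,p}+O(\omega)\le J^*_\alpha+O(\omega).$$
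This proves (i). There are finitely many indices, so the first inequality is an equality for small $p$. The chain also gives $\|x'\|^2-\|\bar x^j\|^2=O(\omega)$. By (2.2), $\|x-\bar x^j\|^2=O(\omega)$.

Consequently, the signs of $u$ and $\bar x^j$ agree on the support of $\bar x^j$ for small $p$. It remains to show that $u$ vanishes on $K=\{k:\bar x_k^j=0\}$. Suppose this fails for minimizers $u^l$ with $p_l\to0$ and a fixed index $j$. Since $|u_k^l|^{p_l}\to(\bar x_k^j)^2$, the quantities in Lemma 3.3 satisfy $h_l^{p_l}\to0$ and $\sup_l\Theta_l^{p_l}<\infty$. Hence $h_l\Theta_l^N\to0$ for every $N$. The lemma gives $h_l=0$ for large $l$, a contradiction. □

REMARK 4.2. The rate in (i) is optimal. For $\mathcal F(u)=1/u$ on $[1,\infty)$ and $y^\delta=0$, the minimizer for small $p$ satisfies $u^{2+p}=2/(\alpha p)$. Thus $\min J_{\alpha,p}=\alpha+\frac\alpha2p\log(1/p)+O(p)$.

For Problem 2.4, the limit has a simple intrinsic form. Let $V_\sigma=\{u\in V:\operatorname{sgn}u=\sigma\}$. Proposition 3.1, with a fixed small $\varepsilon$, shows that $\operatorname{Log}V_\sigma$ has finite Hausdorff distance from the union of the cones $C_j$ with $\sigma^j=\sigma$ and $c_j=0$. This union is therefore the logarithmic limit set $\mathcal A_\sigma=\lim_{\lambda\to0}\lambda\operatorname{Log}V_\sigma$. For small $p$, only indices with $c_j=0$ occur in (a′), and we obtain
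$$\lim_{p\to0}\ \min_{u\in V}\|u\|_p^p=\min_{\sigma:\,V_\sigma\ne\emptyset}\ \inf_{w\in\mathcal A_\sigma}\ \sum_{k:\,\sigma_k\neq0}e^{w_k}. \tag{4.1}$$
The $\ell_0$-problem results from (4.1) by allowing only $w=0$.

Every sequence of minimizers with $p_l\to0$ has a subsequence to which the following alternative applies.

COROLLARY 4.3. *Let $f$ be admissible, $\alpha>0$, and $p_l\to0$. Let $u^l$ minimize $J_{\alpha,p_l}$, and assume that $\mathcal N_{p_l}^{-1}(u^l)\to\bar x$. Then exactly one of the following holds.*

(a) *$\bar x\in\{-1,0,1\}^n$ and $J_{\alpha,0}(u^l)\to\inf J_{\alpha,0}=J_\alpha^*$. In Problem 2.4, $u^l$ is then a sparsest point of $V$ for large $l$.*

(b) *There are $b>1$ and indices $k,k'$ such that, for large $l$,*
$$|u_k^l|\ge b^{1/p_l},\qquad0<|u^l_{k'}|\le b^{-1/p_l},\qquad\|\bar x\|^2<\|u^l\|_0 .$$

*Proof.* By Theorem 4.1, $\bar x$ is one of the points $\bar x^j$, and $\operatorname{sgn}u^l=\operatorname{sgn}\bar x$ for large $l$. If $\bar x\in\{-1,0,1\}^n$, then $\|u^l\|_0-\|u^l\|_{p_l}^{p_l}\to0$. Hence $J_{\alpha,0}(u^l)\to J^*_\alpha$, and (2.1) gives (a). Otherwise, (b) follows from Lemma 2.6 and $|u_k^l|^{p_l}\to\bar x_k^2$. □

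REMARK 4.4. Let $V$ be the solution set of nonconstant polynomial equations, and let it contain an $s$-sparse point. In case (b), the set $\{k:|\bar x_k|>1\}$ has fewer than $s$ elements, because $\|\bar x\|^2\le s$. Every cluster point of $u^l/\|u^l\|$ is supported in this set and annihilates the leading homogeneous parts of the equations. Thus (a) must hold if these parts have no common real zero $z$ with $0<\|z\|_0<s$.

We now determine when the degree and the sparsity alone rule out a failure.

THEOREM 4.5. *Let $d,s\ge1$ be integers. Consider polynomial systems of degree at most $d$, in finitely many real unknowns, whose sparsest solutions have $s$ nonzero entries.*

(i) *If $(d-1)(s-1)\le1$, then for each such system all $\ell_p$-minimizing solutions are sparsest once $p$ is small enough.*

(ii) *If $(d-1)(s-1)>1$, then for every $N$ there is such a system whose $\ell_p$-minimizing solutions have more than $N$ nonzero entries for every $p\in(0,1]$.*

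*Proof.* (i) Otherwise there is a sequence as in Corollary 4.3(b), and $\|\bar x\|^2\le s$ by (2.1). For $s=1$ this is impossible, since some entry of $\bar x$ exceeds one in modulus.

For $d=1$, strict concavity shows that the columns belonging to the support of a minimizer are linearly independent. All minimizers with $p<1$ thus lie in one finite set, which excludes (b).

Let $d=s=2$. We may assume that $M=\bar x_1^2>1$. For $k\ne1$, we have $\bar x_k^2\le2-M<1/M$. Therefore $|u^l_1|\to\infty$, $u^l_k\to0$, and $u^l_1u^l_k\to0$. Writing the system as $\mathcal F(u)=y$, we get
$$\mathcal F(u_1^le_1)-y=\mathcal F(u_1^le_1)-\mathcal F(u^l)\to0 .$$
So the polynomial map $t\mapsto\mathcal F(te_1)-y$ vanishes identically. Then $0$ is a solution, contrary to $s=2$.

(ii) Let $r=\min\{d,3\}$, so that either $r=2$ and $s\ge3$, or $r=3$ and $s\ge2$. Assume $N\ge s$. For $u=(z,g,v)\in\mathbb R^s\times\mathbb R\times\mathbb R^N$, consider
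$$z_i+g^{r-1}v_1=1\quad(1\le i\le s),\qquad g^{r-1}v_{k+1}=v_k^r\quad(1\le k<N). \tag{4.2}$$
A solution with $gv_1=0$ has $z=(1,\dots,1)$, and hence $\|u\|_p^p\ge s$. In every other solution, $g$ and all $v_k$ are nonzero. The sparsest solution is thus $z=(1,\dots,1)$, $g=0$, $v=0$.

Define $a_1=1$ and $a_{k+1}=ra_k+1$. Then $z=0$, $g=2^{1/((r-1)p)}$, $v_k=2^{-a_k/p}$ solves (4.2), with
$$\|u\|_p^p=2^{1/(r-1)}+\sum_k2^{-a_k}.$$
For $r=2$, we have $a_k\ge2k-1$, and this value is at most $2+2/3<3$. For $r=3$, we have $a_k\ge3k-2$, and it is at most $\sqrt2+4/7<2$. In both cases it is less than $s$, so every minimizer has $gv_1\ne0$. □

The example also works for $N=\infty$, where minimizers exist by componentwise compactness and Fatou's lemma. Hence a quadratic equation in $\ell_2$ can have a $3$-sparse solution although, for every $p\in(0,1]$, all its $\ell_p$-minimizing solutions have infinite support.

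## 5. A sharp sparsity bound: the case of polynomial growth in $\ell_2$.

A Tikhonov functional tolerates small residuals, and this restores a bound on the support. In this section $\mathcal F:D(\mathcal F)\subseteq\ell_2\to\ell_2$ need not be semialgebraic. We assume that $u-u_ke_k\in D(\mathcal F)$ for all $u\in D(\mathcal F)$ and all $k$, and that
$$\|\mathcal F(u)-\mathcal F(u')\|\le L\max\{1,\|u\|,\|u'\|\}^{d-1}\|u-u'\|\qquad\text{on }D(\mathcal F) \tag{5.1}$$
for some $L>0$ and $d\ge1$. Continuous polynomial operators of degree $d$ satisfy (5.1). For $B\ge1$, let
$$\Psi_d(B)=1+\max_{1\le M\le B}(B-M)M^{d-1}.$$
This function is continuous, and the choice $M=1$ shows that $\Psi_d(B)\ge B$.

PROPOSITION 5.1. *Under the above assumptions, let $0<p<1$ and $B\ge1$. If $u$ is a global minimizer of (1.2) with $J_{\alpha,p}(u)\le\alpha B$, then*
$$\|u\|_0\le Q^{p/(1-p)}\,\Psi_d(B),\qquad Q=\max\{1,\ 2L\alpha^{-1/2}B^{(3d-2)/2}\}.$$

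*Proof.* Put $r=\|\mathcal F(u)-y^\delta\|$, $R=\max\{1,\|u\|\}$, and $M=\max\{1,\|u\|_\infty^p\}\le B$. Let $u_k\ne0$. Comparison with $u-u_ke_k$ gives $r^2+\alpha|u_k|^p\le(r+LR^{d-1}|u_k|)^2$. Hence
$$LR^{d-1}|u_k|\ge\frac{\alpha|u_k|^p}{\sqrt{r^2+\alpha|u_k|^p}+r}\ge\frac{\sqrt\alpha\,|u_k|^p}{2\sqrt B}.$$
From $\|u\|^2\le\|u\|_\infty^{2-p}B$, we obtain $R\le B^{1/2}M^{1/p}\le B^{3/2}M^{(1-p)/p}$. It follows that
$$|u_k|^p\ge\gamma M^{1-d},\qquad\gamma=Q^{-p/(1-p)}\le1 .$$
If $\|u\|_\infty\ge1$, the largest entry contributes $M$ to $\|u\|_p^p$, and so $B\ge M+(\|u\|_0-1)\gamma M^{1-d}$. Otherwise $M=1$ and $B\ge\gamma\|u\|_0$. In both cases $\|u\|_0\le\Psi_d(B)/\gamma$. □

For Lipschitz operators we have $\Psi_1(s)=s$, so no sparsity is lost for small $p$ and small noise. For $d,s\ge2$, the maximum in $\Psi_d(s)$ is attained at $M=s(d-1)/d$, and
$$N_{d,s}:=\lfloor\Psi_d(s)\rfloor=1+\Big\lfloor(d-1)^{d-1}\Big(\frac sd\Big)^d\Big\rfloor .$$
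For example, $N_{2,s}=1+\lfloor s^2/4\rfloor$.

THEOREM 5.2. *Let $d,s\ge2$ be integers.*

(i) *Let $\mathcal F$ satisfy the assumptions of this section, and let $u^\dagger$ solve (1.1) with $\|u^\dagger\|_0\le s$. There is an $\varepsilon>0$, depending only on $d$, $s$, $L$, and $\|u^\dagger\|_\infty$, such that every global minimizer of (1.2) has at most $N_{d,s}$ nonzero entries whenever*
$$\delta^2\le\varepsilon\alpha,\qquad p\log(e+1/\alpha)\le\varepsilon . \tag{5.2}$$

(ii) *There are a polynomial operator of degree $d$ in finitely many unknowns and exact data with an $s$-sparse solution such that every global minimizer of (1.2) has at least $N_{d,s}$ nonzero entries, for all $0<p\le1$ and $0<\alpha\le20/s$.*

*Proof.* (i) Comparison with $u^\dagger$ shows that Proposition 5.1 applies with $B=\varepsilon+s\max\{1,\|u^\dagger\|_\infty\}^p$. As $\varepsilon\to0$, we have $B\to s$ and $Q^{p/(1-p)}\to1$, uniformly under (5.2). The resulting bound is therefore less than $N_{d,s}+1$ for small $\varepsilon$.

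(ii) Let $m=N_{d,s}-1$ and
$$\mathcal F(z,g,v)=\{z_i+g^{d-1}v_k\}_{1\le i\le s,\ 1\le k\le m},\qquad y_{ik}=20 . \tag{5.3}$$
Then $z=(20,\dots,20)$, $g=0$, $v=0$ is an $s$-sparse solution. With $M=s(d-1)/d$, another solution is given by $z=0$, $g=20^{1/d}M^{1/p}$, and $v_k=20^{1/d}M^{(1-d)/p}$. Since $m\le(s-M)M^{d-1}$, its penalty is
$$20^{p/d}(M+mM^{1-d})\le20^{p/d}s<5^ps .$$
Thus every global minimizer satisfies $\|u\|_p^p<5^ps$ and $\|\mathcal F(u)-y\|^2<5s\alpha\le100$. The first inequality gives an index $i$ with $|z_i|<5$. The second then gives $|g^{d-1}v_k|>5$ for all $k$. Hence $g,v_1,\dots,v_m$ are nonzero. □

REMARK 5.3. Some coupling of $p$ and $\alpha$ as in (5.2) is necessary. For exact data, fixed $p$, and $\alpha\to0$, the Tikhonov minimizers for (4.2) are bounded and cluster only at $\ell_p$-minimizing solutions. They therefore eventually have more than $N$ nonzero entries.

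## 6. Penalties with the correct limit.

One may ask whether another approximation of $\|\cdot\|_0$ behaves better. Let $\varphi_p:[0,\infty)\to[0,\infty]$ be nondecreasing functions with $\varphi_p(0)=0$ and $\lim_{p\to0}\varphi_p(t)=1$ for each $t>0$. Put
$$J^\varphi_{\alpha,p}(u)=f(u)+\alpha\sum_{k=1}^n\varphi_p(|u_k|).$$

THEOREM 6.1. *For such a family, the following statements are equivalent.*

(i) *$\inf J^\varphi_{\alpha,p}\to\inf J_{\alpha,0}$ as $p\to0$, for all $n$, all admissible $f$, and all $\alpha>0$.*

(ii) *This convergence holds whenever $f=\|\mathcal F(\cdot)-y\|^2$ with a polynomial operator $\mathcal F$.*

(iii) *If $p_l\to0$, $t_l\ge1$, and $\varphi_{p_l}(t_l)$ is bounded, then $\varphi_{p_l}(t_l^{-N})\to1$ for every $N\in\mathbb N$.*

*Proof.* Clearly (i) implies (ii). Suppose that (iii) fails. Since $\varphi_{p_l}(t_l^{-N})\le\varphi_{p_l}(1)\to1$, we may assume that $\varphi_{p_l}(t_l)\le B$ and $\varphi_{p_l}(t_l^{-N})\le1-\eta$ with $\eta>0$. Choose an integer $m>B/\eta$ and set
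$$\mathcal F(g,v)=g^Nv,\qquad y=(1,\dots,1)\in\mathbb R^m,\qquad\alpha=1/(m+1).$$
Every vector with a zero entry has a residual of norm at least one, so $\inf J_{\alpha,0}=1$. At $g=t_l$, $v_k=t_l^{-N}$, however, $J^\varphi_{\alpha,p_l}\le\alpha(B+m-m\eta)<m/(m+1)$. Thus (ii) fails.

Assume (iii). Pointwise convergence gives $\limsup_{p\to0}\inf J^\varphi_{\alpha,p}\le\inf J_{\alpha,0}$. Choose $p_l\to0$ and $u^l$ such that $J^\varphi_{\alpha,p_l}(u^l)$ tends to the corresponding lower limit, and put $t_l=\max\{2,\|u^l\|_\infty\}$. Then $f(u^l)$ and $\varphi_{p_l}(t_l)$ are bounded for large $l$. Along a subsequence, $\log|u_k^l|/\log t_l$ converges in $[-\infty,1]$ for each $k$. Let $K$ be the set of indices with limit $-\infty$.

For $k\notin K$, we eventually have $|u^l_k|\ge t_l^{-N}$ for some $N$, so $\liminf\varphi_{p_l}(|u_k^l|)\ge1$. For $k\in K$, we have $t_l^\mu|u_k^l|\to0$. Lemma 3.2 thus yields vectors $\hat u^l$ vanishing on $K$ with $f(\hat u^l)\le f(u^l)+o(1)$. If $K$ is empty, we take $\hat u^l=u^l$. Therefore
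$$\inf J_{\alpha,0}\le f(\hat u^l)+\alpha(n-\#K)\le J^\varphi_{\alpha,p_l}(u^l)+o(1).\qquad\square$$

The usual penalties violate (iii) already for $N=1$. For $t^p$, take $t=2^{1/p}$. For $\log(1+t/p)/\log(1+1/p)$, take $t=1/p$. For a uniformly bounded family of functions continuous at zero, such as $\min\{1,t/p\}$, take $t$ so large that $\varphi_p(1/t)\le1/2$.

On the other hand, the concave penalty $t^p+pt$ satisfies (iii), because $t\ge1$ and $pt=O(1)$ imply $t^p\to1$. For this penalty, the minimizers behave correctly as well.

PROPOSITION 6.2. *Let $f$ be admissible, $\alpha>0$, and $p_l\to0$. If $u^l$ minimizes $f+\alpha(\|\cdot\|_{p_l}^{p_l}+p_l\|\cdot\|_1)$, then $J_{\alpha,0}(u^l)\to\inf J_{\alpha,0}$. In particular, on any nonempty closed semialgebraic set, the minimizers of $\|u\|_p^p+p\|u\|_1$ are sparsest points for all small $p$.*

*Proof.* The quantities $p_l\|u^l\|_1$ are bounded. Hence every subsequence has a further subsequence along which $|u^l_k|^{p_l}\to b_k\in[0,1]$ for all $k$. Let $K=\{k:b_k<1\}$. If $K\ne\emptyset$, then $\lim h_l^{p_l}<1$ and $\Theta_l^{p_l}\to1$ in Lemma 3.3. Thus $h_l\Theta_l^N\to0$ for all $N$, and $u^l$ eventually vanishes on $K$. In either case, $\|u^l\|_0=\|u^l\|_{p_l}^{p_l}+o(1)$. Comparison with an arbitrary fixed $u$ gives $\limsup J_{\alpha,0}(u^l)\le J_{\alpha,0}(u)$. □

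## 7. Examples.

**7.1. Reconstruction of spikes from moments.** Let $m=2r$ and $n\ge m$. We seek spikes with weights $u_k$ and unpenalized positions $\theta_k\in[-1,1]$ that reproduce the moments of a dipole:
$$\sum_{k=1}^nu_kP(\theta_k)=P'(0)\qquad\text{for all polynomials }P\text{ of degree at most }m. \tag{7.1}$$
This is a deconvolution problem with a polynomial kernel. The set $V$ of feasible weights is semialgebraic by the Tarski–Seidenberg theorem. It is closed because the positions range over a compact set.

Every $u\in V$ has at least $m$ nonzero entries. Otherwise (7.1) would fail for $P(t)=t\prod(t-\theta_k)$, where the product runs over all $k$ with $u_k\theta_k\ne0$.

Now put $\varepsilon_j=e^{-1/(jp)}$ for $1\le j\le r$. Write the odd part of $P$ as $tR(t^2)$ and apply Lagrange interpolation to $R$. This shows that (7.1) holds with positions $\pm\varepsilon_j$ and weights $\pm b_j$, where
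$$b_j=\frac1{2\varepsilon_j}\prod_{i\ne j}\Big(1-\frac{\varepsilon_j^2}{\varepsilon_i^2}\Big)^{-1}.$$
The harmonic numbers satisfy $H_j\ge\log j+\frac12+\frac1{2j}$ by the trapezoidal rule. Hence
$$\lim_{p\to0}|b_j|^p=\exp\Big(\frac1j-2\sum_{i\le j}\Big(\frac1i-\frac1j\Big)\Big)=\exp\Big(2+\frac1j-2H_j\Big)\le\frac e{j^2}.$$
Consequently,
$$\lim_{p\to0}\ \min_{u\in V}\|u\|_p^p\le\frac{e\pi^2}3<9,\qquad\text{whereas}\qquad\min_{u\in V}\|u\|_0=m .$$
For $m\ge10$, Corollary 4.3 shows that the minimizing weights diverge exponentially in $1/p$.

**7.2. Parameter identification for a reaction system.** Consider the mass action network
$$\emptyset\xrightarrow{z_i}X_i\quad(1\le i\le s),\qquad\emptyset\xrightarrow{g}Z,\qquad Z\xrightarrow{v_k}Z+Y_k\quad(1\le k\le m),$$
with nonnegative rate constants and zero initial concentrations. The signals $[X_i]+2[Y_k]$ at time one equal $z_i+gv_k$, which is the operator (5.3) with $d=2$.

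If all signals equal $a>0$, the solutions satisfy $z_i=\lambda a$ and $gv_k=(1-\lambda)a$ for some $\lambda\in[0,1]$. For given $\lambda$, the smallest penalty is
$$s(\lambda a)^p+2\sqrt m\,\big((1-\lambda)a\big)^{p/2}.$$
This is strictly concave in $\lambda$, so the minimum is attained only at an endpoint.

For $s=16$, $m=32$, and $a=1/4$, the endpoint values are $2^{4-2p}$ and $2^{7/2-p}$. Hence every $p\in(1/2,1]$ selects the sparsest network, with 16 reactions. Every $p<1/2$ selects a network with 33 reactions and rate constants
$$z=0,\qquad g=\tfrac12\,32^{1/(2p)},\qquad v_k=\tfrac12\,32^{-1/(2p)}.$$
The limit (4.1) equals $8\sqrt2$.

Finally, replace $\emptyset\to Z$ by the autocatalytic step $Z\to2Z$, with rate constant $g$ and $[Z](0)=1$. The signals become $z_i+2v_k(e^g-1)/g$. Let $s=2$, $a=1$, and $\alpha\le1/8$, with $m$ arbitrary. The solution with $z=0$ and $g=p^{-2}$ has a penalty tending to one as $p\to0$. For small $p$, every Tikhonov minimizer for exact data therefore has $\|u\|_p^p\le3/2$ and a residual of norm less than $1/2$. Then some $z_i$ is at most $(3/4)^{1/p}<1/2$, which forces all $m$ constants $v_k$ to be nonzero. Two reactions explain the data exactly, so a growth condition such as (5.1) cannot be omitted from Theorem 5.2.

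The examples show that, for a nonlinear operator, lowering $p$ can make the global minimizer both denser and exponentially large. For closed semialgebraic problems in finite dimensions, this behavior is governed by the tropical functional, and adding $p\|u\|_1$ to the penalty restores the $\ell_0$-limit. The threshold $p_0$ in Theorem 4.1 is not explicit, and we have not identified a limit functional for operators on $\ell_2$ or for operators of exponential growth.
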